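# A Short Proof of Asymptotic Normality in Functional Factor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem for the functional factor regression estimator of Otto and Winter. An exact identity expresses the estimation error as a linear map applied to the error of a sample covariance. This map only has to converge, so no eigenfunction is expanded. The same map produces the estimated scores, and one second-moment bound makes both the Gaussian limit and the variance estimator uniform. The theorem as printed in 2025 is false, and its authors revised it in 2026. We prove the corrected theorem under weaker assumptions than those of the revision and determine exactly when the original standard errors remain valid.

## 1 Introduction

Regressions between curves are easier to estimate than to equip with standard errors. For an unrestricted slope, the principal component estimator generally has no nondegenerate weak limit (Crambes and Mas, 2013), and the Gaussian limit of Dette and Tang (2024) has a nonparametric rate. Otto and Winter (2025) reach the rate $\sqrt T$ by assuming that each regressor has a finite-rank cross-covariance with the response, a device related to that of Bathia et al. (2010). Their main result, Theorem 3, asserts that the studentized slope estimator is asymptotically standard normal, uniformly over its domain. Its proof expands each estimated eigenfunction. It uses 23 auxiliary lemmas, in addition to six on the first-step estimators.

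That theorem cannot be proved as printed, as the counterexamples in Section 4 show. In their revision, Otto and Winter (2026) change the identifying condition, strengthen the moment, mixing and smoothness conditions, add a term to the score, and use a long-run variance. These corrections are theirs.

This paper proves the corrected theorem in full: a Gaussian limit in the supremum norm, uniform consistency of the covariance estimator, and uniform normality of the studentized statistic. The revision assumes distinct eigenvalues, martingale difference errors and fourth-order stationarity. We drop the first two and need the third only to make the limiting covariance unique. We also give a necessary and sufficient condition for the 2025 conclusion to hold with its original variance estimator.

The idea is that least squares on an estimated subspace reproduces every coefficient in that subspace. We write the true slope as $C\widetilde G$, where $C$ is the cross-covariance, and choose $\widetilde G$ so that $\widehat C\widetilde G$ lies in the estimated subspace. The whole cost of estimating the subspace is then a linear image of $(\widehat C-C)\widetilde G$. Both versions of the source establish root-$T$ rates for eigenvalues and sign-aligned eigenfunctions. The present proof uses neither. (We had access to the revision only up to its equation (4.7), which covers its assumptions, first-step theory and scores. We take its limit theorem as described in its introduction and have not seen its proofs.)

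The general tools are known. Factoring an increment through a convergent linear map is Carathéodory's form of differentiability (Acosta and Delgado, 1994). Exact perturbation identities for pseudoinverses go back to Wedin (1973). Dauxois et al. (1982) and Xia (2021) study estimated subspaces through their projections, and Andrews (1991) obtains tightness for dependent data from smoothness and second moments. Our contribution is the identity in Lemma 2 and the proof built on it.

**Notations.** Let $H=L^2([a,b])$. On $H$, and on finite direct sums of $H$ and $\mathbb R$, the inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The operator $v\otimes w$ maps $h$ to $\langle w,h\rangle v$. We identify an integral operator with its kernel through $(Ah)(s)=\int A(r,s)h(r)\,dr$. Its adjoint, image and operator norm are $A^*$, $\operatorname{Im}A$ and $\|A\|_{\rm op}$.

## 2 Functional factor regression

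The model is
$$
Y_t(r)=w_t'\alpha(r)+\sum_{j=1}^J\int_a^b\beta_j(r,s)X_{jt}(s)\,ds+u_t(r),\qquad t=1,\dots,T,
$$
with $w_t=(1,w_{2t},\dots,w_{Nt})'$. Collect the nonconstant regressors in
$$Z_t=(w_{2t},\dots,w_{Nt},X_{1t},\dots,X_{Jt})\in\mathbb H=\mathbb R^{N-1}\oplus H^J .$$
Let $\theta:H\to\mathbb H$ be the operator with blocks $\alpha_2,\dots,\alpha_N,\beta_1,\dots,\beta_J$, so that $Y_t=\alpha_1+\theta^*Z_t+u_t$.

Put $V_t=(Z_t,Y_t)$, $V_t^c=V_t-EV_t$ and $S=E[V_t^c\otimes V_t^c]$. The relevant blocks of $S$ are
$$\Gamma=S_{ZZ},\qquad C=S_{ZY},\qquad C_j=S_{X_jY}.$$
Let $P_j$ be the orthogonal projection onto $\operatorname{Im}C_j$, and let $P=\operatorname{diag}(\mathrm{Id}_{N-1},P_1,\dots,P_J)$.

**Assumption 1 (Identification).** The mean and covariance of $V_t$ do not depend on $t$, and for all $j$ and $r$:

- (a) $E[u_t(r)]=0$ and $E[Z_tu_t(r)]=0$;
- (b) $K_j=\operatorname{rank}C_j<\infty$ and $\beta_j(r,\cdot)\in\operatorname{Im}C_j$;
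- (c) $\langle h,\Gamma h\rangle>0$ for every nonzero $h\in\operatorname{Im}P$.

To treat pointwise and uniform inference together, we study the slope on $I^2$, where $I\subseteq[a,b]$.

**Assumption 2 (Estimation).**

- (a) The sample paths and coefficient functions are continuous. For some $\nu>4$, the $\nu$-th absolute moments of $w_{it}$, $X_{jt}(s)$ and $Y_t(r)$ are bounded in $t,r,s$. The strong mixing coefficients of $(V_t)$ satisfy $\alpha_{\rm mix}(h)=O(h^{-\varphi})$ for some $\varphi>\nu/(\nu-4)$.
- (b) Either $I$ is finite, or $I=[a,b]$ and the paths are absolutely continuous, with derivatives satisfying $\sup_tE[\|\partial Y_t\|^\nu+\sum_j\|\partial X_{jt}\|^\nu]<\infty$.

Proposition 1 below derives these conditions from those of Otto and Winter (2026).

## 3 Estimation

We first show that the first-step quantities are consistent, then state the identity and the limit theorem. The proofs are in the Appendix. Statements about estimators are understood on an event whose probability tends to one.

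### 3.1 Primitives

Let $\check V_t=V_t-\overline V$ and $\widehat S=T^{-1}\sum_t\check V_t\otimes\check V_t$, with blocks $\widehat\Gamma,\widehat C,\widehat C_j$. Let $(\widehat\lambda_{lj},\widehat\psi_{lj})$ be the eigenpairs of $\widehat D_j=\widehat C_j\widehat C_j^*$ in decreasing order. Define
$$
\widehat P_j=\sum_{l\le K_j}\widehat\psi_{lj}\otimes\widehat\psi_{lj},\qquad
\widehat L_j=\widehat C_j^*\sum_{l\le K_j}\widehat\lambda_{lj}^{-1}\,\widehat\psi_{lj}\otimes\widehat\psi_{lj},
$$
$$
\widehat R=\widehat P(\widehat P\widehat\Gamma\widehat P+\mathrm{Id}-\widehat P)^{-1}\widehat P,\qquad
\widehat M=\mathrm{Id}-\widehat R\widehat\Gamma,
$$
where $\widehat P=\operatorname{diag}(\mathrm{Id}_{N-1},\widehat P_1,\dots,\widehat P_J)$. Thus $\widehat L_j$ is a truncated pseudoinverse of $\widehat C_j$, and $\widehat R$ inverts $\widehat P\widehat\Gamma\widehat P$ on $\operatorname{Im}\widehat P$.

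Otto and Winter regress $Y_t(r)$ on $w_t$ and the factors $\langle\check X_{jt},\widehat\psi_{lj}\rangle$, $l\le K_j$. From the factor coefficients they form $\widehat\beta_j(r,s)=\sum_l\widehat\beta_{lj}(r)\widehat\psi_{lj}(s)$. After centering, the nonconstant regressors are the coordinates of $\widehat P\check Z_t$ in an orthonormal basis of $\operatorname{Im}\widehat P$. The definitions and the normal equations therefore give
$$
\widehat C_j\widehat L_j=\widehat P_j,\qquad \widehat M\widehat P=0,\qquad \widehat\theta=\widehat R\widehat C. \tag{1}
$$
Define $D_j,L_j,R,M$ from $S$ in the same way. Assumption 1 gives $C=\Gamma\theta$ and $P\theta=\theta$, so (1) also holds without hats.

We measure curves in the Hilbert norm
$$
\|f\|_I^2=\|f\|^2+\sum_{s\in I}f(s)^2\quad(I\text{ finite}),\qquad
\|f\|_I^2=\|f\|^2+\|\partial f\|^2\quad(I=[a,b]).
$$
Continuous kernels carry the associated Hilbert tensor norm, also written $\|\cdot\|_I$, so that $\|v\otimes w\|_I=\|v\|_I\|w\|_I$. For example, if $I=[a,b]$, then $\|A\|_I^2$ is the sum of the squared $L^2$ norms of $A$, $\partial_rA$, $\partial_sA$ and $\partial_r\partial_sA$. For arrays of scalars, curves and kernels, squared norms are added. Assumption 2 gives $\sup_tE\|V_t\|_I^\nu<\infty$. Hence $\|S\|_I<\infty$, and the kernel of $S$ is continuous by uniform integrability.

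**Lemma 1 (Primitives).** *Under Assumptions 1 and 2:*

- *(a) $\|\overline V-EV_t\|_I$ and $\|\widehat S-S\|_I$ are $O_P(T^{-1/2})$;*
- *(b) $\widehat L_j,\widehat P,\widehat R,\widehat\theta$ converge in probability to $L_j,P,R,\theta$ in $\|\cdot\|_I$, and these limits have finite norm.*

### 3.2 Least squares estimator

Write $\operatorname{col}_k(B_k)$ for the column $(0,B_1,\dots,B_J)$, with zeros in the positions of the scalar covariates. For $A$ with the block structure of $S$, define the linear map
$$
\Lambda(A)=R\,(A_{ZY}-A_{ZZ}\,\theta)+M\operatorname{col}_k(A_{X_kY}\,G_k),\qquad G_k=L_k\beta_k. \tag{2}
$$
Let $\widehat\Lambda$ be the same map built from $\widehat R,\widehat\theta,\widehat M$ and $\widehat G_k=\widehat L_k\widehat\beta_k$. Replacing $M$ by $\mathrm{Id}-P$ and $\widehat M$ by $\mathrm{Id}-\widehat P$ gives maps $\Lambda^\circ$ and $\widehat\Lambda^\circ$. These serve only to describe the 2025 variance estimator.

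**Lemma 2 (Exact linearization).** *Under Assumptions 1 and 2, there is a random linear map $\widetilde\Lambda$ such that*
$$
\widehat\theta-\theta=\widetilde\Lambda(\widehat S-S). \tag{3}
$$
*In the operator norm induced by $\|\cdot\|_I$, the maps $\Lambda$ and $\Lambda^\circ$ are bounded, and $\widetilde\Lambda\to\Lambda$, $\widehat\Lambda\to\Lambda$ and $\widehat\Lambda^\circ\to\Lambda^\circ$ in probability.*

The true and estimated scores are
$$\xi_t=\Lambda(V_t^c\otimes V_t^c),\qquad \widehat\xi_t=\widehat\Lambda(\check V_t\otimes\check V_t),$$
and $\xi_t^\circ,\widehat\xi_t^\circ$ are defined likewise. Fix $j$. For $x=(r,s)$, let $\xi_{jt}(x)$ be the kernel of the $X_j$ block of $\xi_t$.

Let $\kappa$ be an even, continuous, positive semidefinite function with $\kappa(0)=1$ and $\kappa(v)=O(v^{-2})$ at infinity. The Bartlett, Parzen and quadratic spectral windows qualify. Put $\kappa_{t\tau}=\kappa((t-\tau)/m)$, where $m\to\infty$ and $m/T\to0$, and define
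$$
\Sigma_T(x,y)=\frac1T\sum_{t,\tau}E[\xi_{jt}(x)\xi_{j\tau}(y)],\qquad
\widehat\Sigma(x,y)=\frac1T\sum_{t,\tau}\kappa_{t\tau}\,\widehat\xi_{jt}(x)\widehat\xi_{j\tau}(y),
$$
$$
\Omega_T^\circ(x)=\frac1T\sum_tE[\xi^\circ_{jt}(x)^2],\qquad
\widehat\Omega^\circ(x)=\frac1T\sum_t\widehat\xi^\circ_{jt}(x)^2 .
$$
Finally, put $\Omega_T(x)=\Sigma_T(x,x)$ and $\widehat\Omega(x)=\widehat\Sigma(x,x)$.

**Theorem 1 (Least squares).** *Let Assumptions 1 and 2 hold.*

*(a) Along any subsequence on which $\Sigma_T$ has a pointwise limit $\Sigma$,*
$$\sqrt T(\widehat\beta_j-\beta_j)\xrightarrow{d}\mathbb G\quad\text{in }\mathcal C(I^2),$$
*where $\mathbb G$ is centered Gaussian with covariance $\Sigma$. Every subsequence contains such a subsequence. Under fourth-order stationarity the whole sequence converges, with $\Sigma(x,y)=\sum_{h\in\mathbb Z}E[\xi_{j0}(x)\xi_{jh}(y)]$.*

*(b) Both $\sup_{x,y\in I^2}|\widehat\Sigma(x,y)-\Sigma_T(x,y)|$ and $\sup_{x\in I^2}|\widehat\Omega^\circ(x)-\Omega_T^\circ(x)|$ are $o_P(1)$.*

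*(c) Let $\mathcal X\subseteq I^2$ be compact, with $\liminf_T\inf_{\mathcal X}\Omega_T>0$. Then*
$$
\sup_{x\in\mathcal X}\ \sup_{z\in\mathbb R}\left|\Pr\!\left(\frac{\sqrt T(\widehat\beta_j(x)-\beta_j(x))}{\widehat\Omega(x)^{1/2}}\le z\right)-\Phi(z)\right|\to0, \tag{4}
$$
*where $\Phi$ is the standard normal distribution function. Along the sequences in (a), the studentized process converges in $\mathcal C(\mathcal X)$ to $\mathbb G(x)/\Sigma(x,x)^{1/2}$. These conclusions hold with $\widehat\Omega^\circ$ in place of $\widehat\Omega$ if and only if $\sup_{\mathcal X}|\Omega_T^\circ-\Omega_T|\to0$.*

### 3.3 Practical implementation

The next result identifies the objects above with those of Otto and Winter. It is not used in the proof of Theorem 1.

**Proposition 1.**

- *(a) Assumptions 3.1 and 4.1 of Otto and Winter (2026) imply Assumptions 1 and 2 with $I=[a,b]$.*
- *(b) $\widehat\Omega^\circ$ equals the variance estimator in Theorem 3 of Otto and Winter (2025), and $\widehat\xi_{jt}$ equals the score (4.7) of Otto and Winter (2026).*

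Theorem 1(c) therefore says exactly when the original conclusion holds. It suffices that $\xi_{jt}(x)$ be serially uncorrelated and that $P\Gamma(\mathrm{Id}-P)=0$. Indeed, the second condition gives $R\Gamma=P$ and hence $\xi_t^\circ=\xi_t$. The simulation designs of the 2025 paper satisfy both conditions.

Any consistent estimators of the integers $K_j$ may be used, since they are correct with probability tending to one. For i.i.d. data, all claims of Theorem 1 that do not involve $\widehat\Sigma$ or $\widehat\Omega$ also hold at the endpoint $\nu=4$ (see Appendix A.4).

## 4 Counterexamples

The 2025 statement uses $\widehat\Omega^\circ$. It asks that $\beta_j(r,\cdot)$ lie in the closed image of the covariance operator of $X_{jt}$, that $\varphi>\nu/(\nu-2)$ with $\nu\ge4$, and that the paths be differentiable. Each of these four features has to change.

Let $[a,b]=[0,1]$, $N=J=K_1=1$ and $\phi(s)=\sqrt2\cos(\pi s)$. Set
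$$X_t(s)=f_t+\varepsilon_t(s),\qquad Y_t(r)=f_t+u_t(r),$$
so the loading is the constant $1$. The errors $u_t$ are i.i.d. and independent of the regressors. Unless stated otherwise, $\beta\equiv1$, $\varepsilon_t=e_t\phi$, and $u_t$ is standard normal and constant in $r$. All four examples satisfy Assumptions 1–4 of the 2025 paper. We read its design condition as one on second moments, since the design contains an intercept.

**Example 1 (Variance).** Let $f_t$ and $e_t$ be independent centered Gaussian MA(1) processes with variance $1$ and first autocovariance $1/2$. Then
$$\xi_t(r,s)=\xi_t^\circ(r,s)=f_tu_t+\phi(s)e_t(f_t+u_t).$$
At $s=0$ this sequence has variance $5$, first autocovariance $1/2$ and no further autocovariances. By Theorem 1(a) and (b), the original statistic converges to $\mathcal N(0,6/5)$.

**Example 2 (Identification).** Let all $f_t,e_t$ be independent standard normal, $\varepsilon_t=e_t(1+\phi)$ and $\beta(r,s)=1-\phi(s)$. Then $\langle\beta(r,\cdot),X_t\rangle=f_t$, and $\beta(r,\cdot)\in\operatorname{Im}\Gamma=\operatorname{span}\{1,\phi\}$. However, $\operatorname{Im}C=\operatorname{span}\{1\}$. The proof of Lemma 1 gives $\widehat\beta\to RC\equiv1/2$, so the estimator is inconsistent.

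**Example 3 (Mixing).** Take $\nu\ge4$ and $\nu/(\nu-2)<\varphi<\nu/(\nu-4)$, with no upper bound if $\nu=4$. Divide time into consecutive blocks of lengths $\ell_i=\lceil i^{1/\varphi}\rceil$. Let $B_i=\pm1$ with probability $1/(2i)$ each, and $B_i=0$ otherwise. Let $\sigma_t$ be symmetric signs and $\eta_t,\widetilde\eta_t$ standard normal, with all these variables independent. For $t$ in block $i$, put
$$f_t=i^{1/\nu}|B_i|\sigma_t+c_i\eta_t,\qquad e_t=i^{1/\nu}B_i\sigma_t+c_i\widetilde\eta_t,\qquad c_i^2=1-i^{2/\nu-1}.$$
This is standard bivariate white noise with bounded $\nu$-th moments. A past and a future at distance $h$ share at most one $B_i$, and then $i>h^\varphi$. They are conditionally independent given this $B_i$, so $\alpha_{\rm mix}(h)\le h^{-\varphi}$.

Let $T\asymp n^{1+1/\varphi}$ be the end of block $2n$. Then
$$\sum_{t\le T}e_tY_t=\sum_{i\le2n}\ell_i\,i^{2/\nu}B_i+O_P(\sqrt T),$$
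because the remaining summands are centered and uncorrelated, with bounded variances. With probability $1/2$, some $B_i$ with $n<i\le2n$ is nonzero. By symmetry, the sum over $i$ has modulus at least $n^{1/\varphi+2/\nu}$ with probability at least $1/4$. This is of larger order than $\sqrt T$.

Now $\widehat\beta(r,\cdot)$ is a multiple of $\widehat{\rm Cov}(f,Y)+\widehat{\rm Cov}(e,Y)\phi$, and $\widehat{\rm Cov}(f,Y)=O_P(1)$. Hence $\sqrt T(\widehat\beta-\beta)$ is not tight. The threshold $\nu/(\nu-4)$ in Assumption 2 cannot be lowered.

**Example 4 (Smoothness).** Let $f_t$ be i.i.d. symmetric signs and $\varepsilon_t=0$. Choose smooth bumps $b_{n,i}$ of height one with disjoint supports, for $n\ge1$ and $i\le4^{8^n}$. Put $u_t=\sum_i\sigma_{ti}b_{n_t,i}$, with independent symmetric signs $\sigma_{ti}$ and independent levels satisfying $\Pr(n_t=n)=2^{-n}$. The data are i.i.d., bounded and smooth.

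For $T=8^n$, with probability $1-(1-2^{-T})^{4^T}\to1$, some $i\le4^T$ has $\sigma_{ti}=f_t$ for all $t\le T$. At the peak $r$ of $b_{n,i}$ we then have $u_t(r)=f_t1_{\{n_t=n\}}$. Hence $\widehat\beta(r,s)-1=(1+o_P(1))T^{-1/3}$, and $\sqrt T(\widehat\beta-\beta)$ is not tight in the supremum norm.

## 5 Conclusion

The limit theory of functional factor regression reduces to that of one sample covariance. Finite rank makes the reduction exact, so the first step need only be continuous in that covariance. The argument proves the corrected theorem of Otto and Winter, allows repeated eigenvalues, and characterizes the cases in which their original standard errors are valid.

## A Appendix

### A.1 Standard facts

**Norms.** For kernels $A,A_1,A_2$, a bounded operator $B$, and $x,y\in I^2$,
$$\|A\|_{\rm op}\le\|A\|_I=\|A^*\|_I,\qquad \|A_1BA_2\|_I\le\|A_1\|_I\|B\|_{\rm op}\|A_2\|_I, \tag{5}$$
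$$|A(x)|\le c\|A\|_I,\qquad |A(x)-A(y)|\le c|x-y|^{1/2}\|A\|_I, \tag{6}$$
where $c$ depends only on $I$.

For (5), note that $\|\cdot\|_I$ dominates the Hilbert–Schmidt norm and that $A_1BA_2$ has kernel $\langle A_1(\cdot,s),BA_2(r,\cdot)\rangle$. Differentiation or evaluation in either variable affects only one factor, so Cauchy–Schwarz applies. For (6), use $|f(s)|\le c\|f\|_I$ and $|f(s_1)-f(s_2)|\le c|s_1-s_2|^{1/2}\|f\|_I$ in each variable.

**Mixing sequences.** Let $p>2$. Let $(v_t)$ be centered, have bounded $p$-th moments, and be strongly mixing at rate $O(h^{-\varphi})$ with $\varphi>p/(p-2)$. We use three published results, always with $p=\nu/2$.

**(F1)** In a separable Hilbert space,
$$|E\langle v_t,v_{t+h}\rangle|\le15\,\alpha_{\rm mix}(h)^{1-2/p}\sup_\tau(E\|v_\tau\|^p)^{2/p}\qquad(h\ge1)$$
(Dehling and Philipp, 1982, Lemma 2.2). Hence $T^{-1}\sum_{t,\tau}|E\langle v_t,v_\tau\rangle|=O(1)$.

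**(F2)** If $v_t$ is real and $\sigma_T^2=\operatorname{Var}(T^{-1/2}\sum_tv_t)$ is bounded away from zero, then $\sigma_T^{-1}T^{-1/2}\sum_tv_t\xrightarrow{d}\mathcal N(0,1)$ (White, 2001, Theorem 5.20).

Consequently, without the lower bound, $T^{-1/2}\sum_tv_t\xrightarrow{d}\mathcal N(0,\sigma^2)$ along any subsequence with $\sigma_T^2\to\sigma^2$. To see this, add independent i.i.d. standard normal variables to the $v_t$ and divide characteristic functions.

**(F3)** Let $v_t\in\mathbb R^2$ and $1/m+m/T\to0$. Let $\kappa$ be continuous and even, with $|\kappa|\le\kappa(0)=1$, and let $\kappa$ and its Fourier transform be integrable. Then
$$T^{-1}\sum_{t,\tau}\big(\kappa_{t\tau}v_tv_\tau'-E[v_tv_\tau']\big)=o_P(1)$$
(de Jong and Davidson, 2000, Theorem 2.1). Our windows satisfy these conditions by Bochner's theorem.

### A.2 Proof of Lemma 1

**Part (a).** Put $d=\overline V-EV_t$ and $\zeta_t=V_t^c\otimes V_t^c-S$. By (F1), $E\|d\|_I^2$ and $E\|\overline\zeta\|_I^2$ are $O(T^{-1})$. The claim follows from
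$$\widehat S-S=\overline\zeta-d\otimes d. \tag{7}$$

**Part (b).** Let $3\delta>0$ be a lower bound for the positive eigenvalues of $D_j$. Choose a continuous $g$ with $g(\lambda)=0$ for $\lambda\le\delta$ and $g(\lambda)=\lambda^{-2}$ for $\lambda\ge2\delta$. If $\|\widehat D_j-D_j\|_{\rm op}<\delta$, Weyl's inequality places the first $K_j$ eigenvalues of $\widehat D_j$ above $2\delta$ and the others below $\delta$. Then
$$\widehat L_j=\widehat C_j^*\,g(\widehat D_j)\,\widehat D_j,\qquad L_j=C_j^*\,g(D_j)\,D_j .$$
Polynomial approximation of $g$ gives $\|g(\widehat D_j)-g(D_j)\|_{\rm op}=o_P(1)$. By (a) and (5), we obtain in turn the convergence of $\widehat L_j$, of $\widehat P_j=\widehat C_j\widehat L_j$, of $\widehat R$, and of $\widehat\theta=\widehat R\widehat C$, with limits of finite norm. For $\widehat R$ we use that $P\Gamma P+\mathrm{Id}-P$ is invertible by Assumption 1(c). ∎

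### A.3 Proof of Lemma 2

The operator $U_k=\mathrm{Id}-P_k+C_k\widehat L_k$ tends to $\mathrm{Id}$ and satisfies $P_kU_k=C_k\widehat L_k$. Put $\widetilde G_k=\widehat L_kU_k^{-1}\beta_k$. Then
$$C_k\widetilde G_k=P_k\beta_k=\beta_k,\qquad \widehat C_k\widetilde G_k=\widehat P_kU_k^{-1}\beta_k .$$
Hence $\theta+\operatorname{col}_k((\widehat C_k-C_k)\widetilde G_k)$ maps into $\operatorname{Im}\widehat P$, on which $\widehat M$ vanishes. Using (1) and $C=\Gamma\theta$, we get
$$
\begin{aligned}
\widehat\theta-\theta&=\widehat R(\widehat C-\widehat\Gamma\theta)-\widehat M\theta\\
&=\widehat R\big\{(\widehat C-C)-(\widehat\Gamma-\Gamma)\theta\big\}+\widehat M\operatorname{col}_k\big((\widehat C_k-C_k)\widetilde G_k\big).
\end{aligned}
$$
This is (3), where $\widetilde\Lambda$ is the map (2) built from $\widehat R,\theta,\widehat M,\widetilde G_k$.

By Lemma 1 and (5), the differences $\widetilde G_k-G_k$, $\widehat G_k-G_k$, $\widehat M-M$, $\widehat P-P$, $\widehat R-R$ and $\widehat\theta-\theta$ are $o_P(1)$ in $\|\cdot\|_I$. Boundedness and convergence of the maps now follow from (5). ∎

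### A.4 Proof of Theorem 1

By (1), $\Lambda(S)=M\theta+M\operatorname{col}_k(P_k\beta_k)=0$. In the same way, $\widehat\Lambda(\widehat S)=\Lambda^\circ(S)=\widehat\Lambda^\circ(\widehat S)=0$. With $\widehat\zeta_t=\check V_t\otimes\check V_t-\widehat S$, we therefore have
$$\xi_t=\Lambda(\zeta_t),\qquad\widehat\xi_t=\widehat\Lambda(\widehat\zeta_t),$$
and likewise for $\xi_t^\circ$ and $\widehat\xi_t^\circ$. In particular, $\xi_t$ and $\xi_t^\circ$ are centered functions of $V_t$ with bounded $p$-th moments.

**Part (a).** Let $\Xi_T=T^{-1/2}\sum_t\xi_{jt}$. Lemmas 1 and 2, equation (7) and (F1) give
$$\|\sqrt T(\widehat\beta_j-\beta_j)-\Xi_T\|_I=o_P(1),\qquad E\|\Xi_T\|_I^2=O(1).$$
By (6) and the Arzelà–Ascoli theorem, $\Xi_T$ is tight in $\mathcal C(I^2)$, and its covariances $\Sigma_T$ are relatively compact in $\mathcal C(I^2\times I^2)$. Along a subsequence with $\Sigma_T\to\Sigma$, (F2) and the Cramér–Wold device identify the limit as $\mathbb G$. Under fourth-order stationarity, the autocovariances of $\xi_{jt}$ depend only on the lag. They are summable by (F1), so $\Sigma_T$ converges to their sum.

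**Part (b).** For a sequence $v=(v_1,\dots,v_T)$ in an inner product space, define
$$\rho(v)^2=\frac1T\sum_{t,\tau}\kappa_{t\tau}\langle v_t,v_\tau\rangle=\frac1T\sum_i\Big\|\sum_tq_{it}v_t\Big\|^2,$$
where $(q_{it})$ is the positive semidefinite square root of $(\kappa_{t\tau})$. For curves and kernels we use $\|\cdot\|_I$ here. The second expression shows that $\rho$ is a seminorm and that $\rho(\mathcal Av)\le\|\mathcal A\|\rho(v)$ for any bounded linear map $\mathcal A$ applied termwise.

Since $|\kappa_{t\tau}|\le1$, (F1) shows that $\rho(V^c)$, $\rho(\zeta)$ and $\rho(\xi)$ are $O_P(1)$. A constant sequence has $\rho(v)=O(\sqrt m)\|v_1\|$, because $\sum_h|\kappa(h/m)|=O(m)$. From
$$\widehat\zeta_t-\zeta_t=-d\otimes V_t^c-V_t^c\otimes d+\{d\otimes d-(\widehat S-S)\}$$
and Lemma 1(a), we get $\rho(\widehat\zeta-\zeta)=O_P(\sqrt{m/T})$. Therefore
$$\rho(\widehat\xi-\xi)\le\|\widehat\Lambda\|\,\rho(\widehat\zeta-\zeta)+\|\widehat\Lambda-\Lambda\|\,\rho(\zeta)=o_P(1).$$

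Let $\widetilde\Sigma$ be $\widehat\Sigma$ computed from the true scores. Cauchy–Schwarz for $\rho$, together with (6), gives
$$\sup|\widehat\Sigma-\widetilde\Sigma|\le c^2\rho(\widehat\xi-\xi)\{\rho(\widehat\xi)+\rho(\xi)\}=o_P(1).$$
The same two facts show that $\widetilde\Sigma$ is $\tfrac12$-Hölder in each argument with constant $c^2\rho(\xi)^2=O_P(1)$. The functions $\Sigma_T$ are equicontinuous by part (a), and $\widetilde\Sigma-\Sigma_T=o_P(1)$ pointwise by (F3). A finite net makes this convergence uniform.

For $\widehat\Omega^\circ$, apply the same argument with $\Lambda^\circ,\widehat\Lambda^\circ$ and weights $1_{\{t=\tau\}}$. The functions $\Omega_T^\circ$ are bounded and equicontinuous by (6). In place of (F3), use the weak law of large numbers for the uniformly integrable variables $\xi^\circ_{jt}(x)^2$, which follows from (F1) by truncation.

**Part (c).** Along the subsequences in (a), $\Sigma_T\to\Sigma$ uniformly. Parts (a) and (b) and Slutsky's theorem give the limit of the studentized process. Given any points $x_T\in\mathcal X$, every subsequence has a further subsequence with $x_T\to x$ and $\Sigma_T\to\Sigma$. Along it, the statistic at $x_T$ converges to $\mathcal N(0,1)$. Pólya's theorem then gives (4).

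If $\sup_{\mathcal X}|\Omega_T^\circ-\Omega_T|\to0$, the same argument applies to $\widehat\Omega^\circ$. Conversely, suppose (4) holds with $\widehat\Omega^\circ$, and refine the subsequence so that $\Omega_T^\circ(x_T)\to\omega$. Then $\sqrt T(\widehat\beta_j-\beta_j)(x_T)$ converges to $\mathcal N(0,\omega)$ by (b), and to $\mathcal N(0,\Sigma(x,x))$ by (a). Hence $\Omega_T^\circ(x_T)-\Omega_T(x_T)\to0$. Since the points $x_T$ were arbitrary, the convergence is uniform. ∎

For i.i.d. data with $\nu=4$, the conclusion of (F1) is immediate, and the Lindeberg–Lévy theorem replaces (F2). Since (F3) is used only for $\widehat\Sigma$, the endpoint claim of Section 3.3 follows.

### A.5 Proof of Proposition 1

**Part (a).** Otto and Winter (2026) write $X_{jt}=\mu_j+F_{jt}'\Psi_j+\varepsilon_{jt}$, with centered factors and orthonormal loadings spanning a space $\mathcal S_j$. Their stationarity and exogeneity conditions give the constant moments and part (a) of Assumption 1. They also assume:

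1. $\varepsilon_{jt}$ has zero product moments with $Y_t$, $u_t$, $w_t$, all $F_{kt}$, and $\langle\beta_k(r,\cdot),X_{kt}\rangle$ for $k\ne j$.
2. The components of $E[F_{jt}Y_t]$ have a nonsingular Gram matrix, and $z_t=(w_t',F_{1t}',\dots,F_{Jt}')'$ has a nonsingular second-moment matrix.
3. $\langle\beta_j(r,\cdot),h\rangle=0$ whenever $h\notin\mathcal S_j$ and $\operatorname{Var}\langle\varepsilon_{jt},h\rangle=0$.

Conditions 1 and 2 give $\operatorname{Im}C_j=\mathcal S_j$. Take $h=\beta_j(r,\cdot)$ and multiply the model by $\langle\varepsilon_{jt},h\rangle$. Condition 1 yields $E\langle\varepsilon_{jt},h\rangle^2=0$. If $h\notin\mathcal S_j$, condition 3 gives $\|h\|^2=0$, a contradiction. This proves Assumption 1(b).

Replacing the factors in $z_t$ by the projections of $X_{jt}-\mu_j$ onto the loadings adds a vector that has zero product moments with $z_t$. The second-moment matrix stays positive definite, which proves Assumption 1(c).

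Their Assumption 4.1 imposes our mixing rate, continuous coefficients, and bounded $\nu$-th moments for the scalar covariates, point values and Lipschitz constants. This gives Assumption 2.

**Part (b).** We use their notation. Let $\widehat z_t$ stack $w_t$ and the estimated factor vectors $\widehat F_{kt}$. Let $[\widehat Q^{-1}]_j$ be the $j$-th block of factor rows of the inverse of $\widehat Q=T^{-1}\sum_t\widehat z_t\widehat z_t'$. Write $\widehat\beta_k(r,s)=\widehat B_k(r)'\widehat\Psi_k(s)$, let $\widehat u_t$ be the regression residual, and put $\widehat\varepsilon_{kt}=(\mathrm{Id}-\widehat P_k)\check X_{kt}$. The vector $\widehat h_{kt}$ has entries $\widehat\lambda_{lk}^{-1}\langle\check Y_t,\widehat C_k^*\widehat\psi_{lk}\rangle$.

Partialling out the intercept and using the definition of $\widehat L_k$ give
$$\widehat\Psi_j'[\widehat Q^{-1}]_j\widehat z_t=(\widehat R\check Z_t)_j,\qquad \widehat h_{kt}'\widehat B_k(r)=\langle\check Y_t,\widehat G_k(r,\cdot)\rangle .$$
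Consequently,
$$\widehat\xi^\circ_{jt}(r,s)=\widehat\Psi_j(s)'[\widehat Q^{-1}]_j\widehat z_t\widehat u_t(r)+\widehat\varepsilon_{jt}(s)\widehat h_{jt}'\widehat B_j(r). \tag{8}$$

The 2025 estimator is the mean square of the sum of (8) and
$$\widehat\Psi_j(s)'\Big\{[\widehat Q^{-1}]_j\sum_k\big(\overline z\,\widehat F_{kt}'-\overline{zF_k'}\,\mathcal G_{kt}\big)\widehat B_k(r)+\mathcal G_{jt}\widehat B_j(r)\Big\},$$
where $\mathcal G_{kt}$ are their matrices involving inverse eigenvalue gaps. The averages $\overline z$ and $\overline{zF_k'}$ are the intercept column and the $k$-th block of factor columns of $\widehat Q$. Thus $[\widehat Q^{-1}]_j\overline z=0$ and $[\widehat Q^{-1}]_j\overline{zF_k'}=1_{\{j=k\}}\mathrm{Id}$. The additional term is therefore identically zero.

The 2026 score subtracts from (8) the term
$$\widehat\Psi_j(s)'[\widehat Q^{-1}]_j\sum_k\frac1T\sum_\tau\widehat z_\tau\langle\widehat\varepsilon_{k\tau},\widehat\varepsilon_{kt}\rangle\,\widehat h_{kt}'\widehat B_k(r).$$
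Since $\langle\widehat\varepsilon_{k\tau},\widehat\varepsilon_{kt}\rangle=\langle\check X_{k\tau},\widehat\varepsilon_{kt}\rangle$, this is the $X_j$ component of $\widehat R\widehat\Gamma\operatorname{col}_k(\widehat\varepsilon_{kt}\widehat h_{kt}'\widehat B_k(r))$ evaluated at $s$. By (1), $\widehat M=(\mathrm{Id}-\widehat P)-\widehat R\widehat\Gamma(\mathrm{Id}-\widehat P)$, so the resulting score is $\widehat\xi_{jt}(r,s)$. ∎
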